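# Periodically Sampled Boundary Damping for the Normalized Rayleigh Beam: Only the Periods 2, 6 and 22 Can Stabilize

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the event-triggering mechanism recently used to stabilize a Rayleigh beam can be replaced by a clock of constant period $h$. The beam has unit length and coefficients, no internal damping, and one clamped end. The moment and force at the other end oppose the last sampled angular and transverse velocities, with gains $K_1,K_2\ge0$. If $K_1>0$, then for every $h$ and every $K_2$ the energy of some solution grows exponentially along a sequence of times, and the worst growth rate does not tend to zero with $h$. The closed loop is asymptotically stable if and only if $K_1=0$, $h\in\{2,6,22\}$, and $K_2$ is positive and below an explicit bound.

## 1. Introduction

Event-triggered control is usually presented as an economical substitute for periodic sampling. It has been developed for wave equations (Baudouin et al., 2023) and for abstract systems with bounded control operators (Baudouin and Ervedoza, 2025; Baloul et al., 2026). For boundary control, however, the periodic scheme that it replaces is poorly understood. Baudouin et al. (2023) observe numerically that some periods give no decay for the wave equation, and remark that they know no convergence proof even for small periods.

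Among flexible structures, Wang et al. (2026) studied the Rayleigh beam
$$w_{tt}+w_{xxxx}-w_{xxtt}=0,\qquad 0<x<1,\ t>0,\tag{1}$$
with the boundary conditions
$$\begin{cases}w_{xx}(1,t)=\mathbb U_1(t),\\ w_{xtt}(1,t)-w_{xxx}(1,t)=\mathbb U_2(t),\\ w(0,t)=w_x(0,t)=0.\end{cases}\tag{2}$$
Continuous feedback of the angular velocity stabilizes this beam exponentially (Rao, 1996). Wang et al. sample both boundary velocities at instants chosen by an energy-based trigger and derive an exponential estimate. We keep their feedback law and ask: *for which periods and gains does it stabilize the beam without the trigger?*

General sampled-data theory does not decide this. Fast sampling preserves exponential stability under compact feedback if the control operator is bounded or the semigroup is analytic (Logemann et al., 2003), but not in general (Rebarber and Townley, 2002). The necessary conditions of Logemann (2013) exclude exponential stability when infinitely many modes are undamped, but allow slower convergence. Wakaiki (2023) proves such convergence when the open-loop eigenvalues lie off the imaginary axis, which is not the case here. A close analogue of our answer concerns delays: small delays destabilize a damped string (Datko et al., 1986), while certain multiples of the travel time do not (Wang et al., 2011).

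We answer the question for all periods and all nonnegative gains. Section 2 states the results and Section 3 proves them. Section 4 evaluates them at the gains used by Wang et al. (2026), and Section 5 concludes.

## 2. Main results

Let $\|\cdot\|$ be the norm of $L^2(0,1)$. We use the spaces
$$H_1=\{v\in H^1:v(0)=0\},\qquad H_2=\{v\in H^2:v(0)=v'(0)=0\},$$
with squared norms $\|v\|^2+\|v'\|^2$ and $\|v''\|^2$. The energy is
$$E(t)=\tfrac12\big(\|w_t\|^2+\|w_{xt}\|^2+\|w_{xx}\|^2\big).$$
The uncontrolled beam has frequencies $0<\omega_1<\omega_2<\cdots$ and modes $\phi_n$, which form an orthonormal basis of $H_1$. We write $w=\sum a_n(t)\phi_n$.

Fix $h>0$ and gains $K_1,K_2\ge0$, not both zero. With $t_k=kh$, the feedback law is
$$\mathbb U_1(t)=-K_1w_{xt}(1,t_k),\qquad \mathbb U_2(t)=-K_2w_t(1,t_k),\qquad t_k<t<t_{k+1}.\tag{3}$$

**Remark 1.** A step in the moment sends a jump of $w_{xt}$ along the beam, so the sample needs a definition. Throughout, it is the boundary value of the state at time $t_k$:
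$$w_{xt}(1,t_k)=\lim_{x\uparrow1}w_{xt}(x,t_k).$$
It does not depend on the control applied after $t_k$.

If $K_1=0$, we call every finite-energy initial state *admissible*. If $K_1>0$, we require $\sum(\omega_n|a_n(0)|+|\dot a_n(0)|)<\infty$. Section 3 shows that each admissible state generates a unique global weak solution. The closed loop is *asymptotically stable* if all these solutions satisfy $E(t)\to0$ and $E(t)\le CE(0)$ with a common constant $C$.

Define the growth rate
$$\sigma(h)=\sup\ \limsup_{t\to\infty}\frac{\ln E(t)}t,$$
where the supremum is over the single-mode initial states $(\phi_n,0)$ and $(0,\phi_n)$. Let $\mathcal P=\{2,6,10,14,\dots\}$ be the set of odd multiples of the round-trip time $2$.

**Theorem 2.1.** If $K_1>0$, then $\sigma(h)>0$ for every $h>0$. If $K_1=0<K_2$, then $\sigma(h)>0$ for every $h\notin\mathcal P$.

**Theorem 2.2.** The system (1)–(3) is asymptotically stable if and only if $K_1=0$, $h\in\{2,6,22\}$ and
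$$0<K_2<K^*(h):=\Big(\sum_{n\ge1}\frac{\phi_n(1)^2}{\omega_n}\tan\frac{\omega_nh}2\Big)^{-1}.$$

**Theorem 2.3.** Let $K_1>0$. If $h\to0$ along a sequence on which the fractional part of $2/h$ tends to an irrational number, then $\liminf\sigma(h)>0$ along that sequence.

**Remark 2.** A single mode controlled by (3) is unstable when $\sin\omega_nh<0$. This familiar aliasing effect suggests Theorem 2.1 but does not prove it. The phases $\omega_nh$ accumulate or are dense modulo $2\pi$, and for $K_1>0$ the couplings between modes are not summable.

**Remark 3.** The set $\{2,6,22\}$ belongs to the coefficients in (1). For $K_1=0$ and the other periods in $\mathcal P$, we prove that some solution does not decay, and make no claim of exponential growth.

## 3. Proof of main results

We first locate the frequencies, then reduce growth to the existence of a zero of a determinant, and then find such a zero. Implied constants may depend on the gains and, except in the proof of Theorem 2.3, on $h$. Put
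$$\Omega_n=(n-\tfrac12)\pi,\qquad\delta_n=\Omega_n-\omega_n,\qquad\theta_n=h\omega_n,$$
$$c_0=\tfrac12+\tanh1=1.26159\ldots,\qquad c_1=2/\cosh1=1.29610\ldots$$

**Lemma 3.1.** The numbers $\delta_1,\delta_2,\delta_3$ lie in the intervals tabulated below. For $n\ge4$ we have $\omega_n>10$ and
$$\delta_n=\frac{c_0}{\omega_n}+\frac{(-1)^nc_1}{\omega_n^2}+\frac{\epsilon_n}{\omega_n^3},\qquad-3<\epsilon_n<1.\tag{4}$$
Moreover $\phi_n(1)\ne0$ for all $n$. With suitable signs, uniformly in $x$,
$$\phi_n'(x)=\sqrt2\cos\big(\Omega_n(1-x)\big)+O(1/n),\qquad|\phi_n(1)|\asymp1/n.\tag{5}$$

**Proof.** A mode solves $\phi''''+\omega^2\phi''-\omega^2\phi=0$ with
$$\phi(0)=\phi'(0)=\phi'''(1)+\omega^2\phi'(1)=\phi''(1)=0.$$
The inequality $\|v\|\le\frac2\pi\|v'\|$ on $H_1$ gives $\omega>1.3$. Define $\mu,\nu>0$ by $\nu=\mu/\sqrt{1+\mu^2}$ and $\omega=\mu\nu$, so that $\mu^2-\nu^2=\omega^2$. The first three boundary conditions determine $\phi$ up to a factor:
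$$\begin{aligned}\phi(x)={}&(\mu^2\cosh\nu+\nu^2\cos\mu)(\cos\mu x-\cosh\nu x)\\&+(\nu\sin\mu-\mu\sinh\nu)(\nu\sin\mu x-\mu\sinh\nu x).\end{aligned}\tag{6}$$
The fourth gives the classical frequency equation (cf. Han et al., 1999)
$$f(\mu):=2+(\omega^2+2)\cos\mu\cosh\nu-\omega\sin\mu\sinh\nu=0.\tag{7}$$
Direct evaluation gives the following sign changes.

| $n$ | Interval for $\mu$ | $f$ at its ends (rounded) | Resulting interval for $\Omega_n-\omega$ |
|---|---|---|---|
| 1 | (1.678, 1.679) | 0.0043, −0.0030 | (0.12826, 0.12936) |
| 2 | (4.4971, 4.4973) | −0.0031, 0.0031 | (0.32230, 0.32252) |
| 3 | (7.780, 7.781) | 0.029, −0.065 | (0.13645, 0.13747) |

Write $Re^{i\chi}=(\omega^2+2)\cosh\nu+i\omega\sinh\nu$ and $\psi=\arcsin(2/R)$. For $\omega\ge1.3$ we have $R>5$, $0<\chi<0.36$ and $0<\psi<0.42$. Equation (7) says that
$$\mu+\chi+(-1)^n\psi=\Omega_n\quad\text{for some }n\ge1.\tag{8}$$
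Derivatives with respect to $\omega$ satisfy $\mu'=1/(2\nu-\nu^3)>0.91$ and $0<\nu'<0.16$. Hence $|\chi'|<0.33$, $0<R'/R<1.01$ and $|\psi'|<0.45$, so the left side of (8) is increasing. It equals $\Omega_n$ exactly once, by the table for $n=1$ and by the intermediate value theorem for $n\ge2$. Since $|\mu-\Omega_n|<0.8$, this root is $\omega_n$, and $\omega_4>10$.

Let $\omega\ge10$. From $1-\nu^2=\nu^4/\omega^2$ we get $0<1-\nu<1/(2\omega^2)$, and
$$\omega(\mu-\omega)=\frac{\nu^3}{1+\nu},\qquad\omega\tan\chi=\frac{\tanh\nu}{1+2\omega^{-2}},\qquad\omega^2+1\le\frac R{\cosh1}\le\omega^2+\frac52.$$
It follows that
$$0<\tfrac12-\omega(\mu-\omega)<\frac5{8\omega^2},\qquad0<\tanh1-\omega\chi<\frac2{\omega^2},\qquad0<c_1-\omega^2\psi<\frac{3.3}{\omega^2}.$$
As $\delta_n=\mu-\omega+\chi+(-1)^n\psi$, this proves (4).

By (6) and (7), $\phi(1)=-(\omega^2+4)(1+\cos\mu\cosh\nu)$. If this vanished, (7) would give $\omega=-\sin\mu\sinh\nu<1.2$, which is false. Finally, $\mu=\Omega_n+O(1/n)$, $\phi=O(\mu^2)$ and $\phi'=-\mu^3\cosh\nu\sin\mu x+O(\mu^2)$. Normalizing gives (5). ∎

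**Lemma 3.2.** Let $h\in\mathcal P$. Then $\omega_n\sin\theta_n\to hc_0$. If $h\in\{2,6,22\}$, all $\sin\theta_n$ are positive and the $\theta_n$ are distinct modulo $2\pi$. Otherwise $\sin\theta_n<0$ for some $n$.

**Proof.** We have $\theta_n\equiv\pi-h\delta_n\pmod{2\pi}$, which gives the limit. For $n\ge4$, (4) yields $0<\delta_n<0.141$, hence $3<\omega_{n+1}-\omega_n<3.3$. Using (4) again,
$$\omega_n\omega_{n+1}(\delta_n-\delta_{n+1})>3c_0-2.1c_1-0.5>0,\qquad1.1<\omega_n\delta_n<1.41.$$
Inserting $\Omega_n-0.141<\omega_n<\Omega_n$ in (4) gives $\delta_4<0.1281$, $\delta_{11}>0.03695$ and $\delta_{12}<0.0361$. Together with the table, these bounds show that
$$\delta_2>\delta_3>\delta_1>\delta_4>\delta_5>\cdots>0,\qquad\delta_{12}<\delta_2-\frac\pi{11}<\delta_{11},$$
and that $\delta_n<2\delta_{n+1}$ for $n\ge3$.

For $h=2,6$, the numbers $h\delta_n$ are distinct and lie in $(0,\pi)$. For $h=22$ the same holds after subtracting $2\pi$ from $22\delta_2$, because $22\delta_3<3.03$. For $h=10,14,18$ we have $\pi<h\delta_2<2\pi$. For $h\ge26$ we have $h\delta_3>\pi$, and the last $n$ with $h\delta_n>\pi$ satisfies $h\delta_n<2\pi$. ∎

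We next construct the solutions. Let $\langle s\rangle$ be the distance from $s$ to $\mathbb Z$, and set
$$\Pi_N(t)=\sum_{n>N}\frac{2\sin\Omega_nt}{\Omega_n},\qquad\Pi=\Pi_0.$$
Thus $\Pi$ is the square wave $(-1)^{\lfloor t/2\rfloor}$, with value $0$ at its jumps. The $\Pi_N$ are uniformly bounded. For $N\ge1$, $j\in\mathbb Z$ and $|s|<1$,
$$\Pi_N(t)=O\Big(\frac1{N\langle t/2\rangle}\Big),\qquad\Pi_N(2j+s)=(-1)^j\operatorname{sgn}s+O(N|s|).\tag{9}$$

The weak form of (1)–(2) is $\ddot a_n+\omega_n^2a_n=\phi_n'(1)\mathbb U_1+\phi_n(1)\mathbb U_2$. By (4) and (5), a constant input applied from rest produces
$$w_{xt}(x,t)=\tfrac12\mathbb U_1\big[\Pi(t+1-x)+\Pi(t-1+x)\big]$$
plus a series that converges uniformly for bounded $t$. So the limit in Remark 1 exists and equals $\sum\dot a_n\phi_n'(1)$. Superposition now defines the closed-loop solution uniquely, one interval at a time.

Put $b_n=(\sqrt{K_1}\phi_n'(1),\sqrt{K_2}\phi_n(1))^\top$ and $Y_k=\sum\dot a_n(t_k)b_n$. Then $\ddot a_n+\omega_n^2a_n=-b_n^\top Y_k$ on $(t_k,t_{k+1})$, and
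$$Y_k=Y_k^0-\sum_{j=0}^{k-1}S(t_k-t_j)(Y_j-Y_{j-1}),\qquad S(t)=\sum_{n\ge1}\frac{\sin\omega_nt}{\omega_n}b_nb_n^\top.\tag{10}$$
Here $Y_{-1}=0$, and $Y_k^0$ are the samples of the uncontrolled solution. With $e_1=(1,0)^\top$,
$$\sum_{n>N}\frac{\sin\omega_nt}{\omega_n}b_nb_n^\top=K_1\Pi_N(t)e_1e_1^\top+O\Big(\frac{1+t}N\Big).\tag{11}$$

Extend the indices to $\mathbb Z$ by $\omega_{1-n}=-\omega_n$ and $b_{1-n}=b_n$. The expansion (4) remains valid. For $\operatorname{Im}\theta>0$ define
$$\Phi(\theta)=\sum_{k\ge1}S(kh)e^{ik\theta},\qquad M(\theta)=\frac I{1-e^{i\theta}}+\Phi(\theta)=\Big(\frac12+\frac i2\cot\frac\theta2\Big)I+\Phi(\theta).$$
By (11) and dominated convergence, $\Phi=\lim\Phi_N$, where
$$\Phi_N(\theta)=\sum_{n=1}^N\frac{b_nb_n^\top\sin\theta_n}{2\omega_n(\cos\theta-\cos\theta_n)}=\sum_{m=1-N}^N\frac{b_mb_m^\top}{4\omega_m}\cot\frac{\theta_m-\theta}2.\tag{12}$$
We call a zero of $\det M$ with $\operatorname{Im}\theta>0$ an *unstable zero*.

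**Lemma 3.3.** If $\theta$ is an unstable zero, then $\sigma(h)\ge2\operatorname{Im}\theta/h$.

**Proof.** Take $\ell\ne0$ with $\ell^\top M(\theta)=0$. Then $\ell^\top\Phi(\theta)\neq0$, so $\ell^\top b_n\ne0$ for some $n$. The states $(0,\phi_n)$ and $(\phi_n,0)$ give $Y_k^0=b_n\cos k\theta_n$ and $Y_k^0=-\omega_nb_n\sin k\theta_n$. Since $\sum_{k\ge0} e^{ik(\theta_n+\theta)}\ne0$, one of them has $\ell^\top\sum Y_k^0e^{ik\theta}\ne0$.

If $\sum Y_ke^{ik\theta}$ converged absolutely for this state, (10) would give
$$(1-e^{i\theta})M(\theta)\sum Y_ke^{ik\theta}=\sum Y_k^0e^{ik\theta},$$
a contradiction. Hence $\limsup k^{-1}\ln|Y_k|\ge\operatorname{Im}\theta$.

Choose $s\in(0,h)$ with $\omega_ms\notin2\pi\mathbb Z$ for all $m$. The response at $t_k+s$ to the input on $(t_k,t_k+s)$ has energy
$$2\sum_{m\ge1}\omega_m^{-2}\sin^2(\omega_ms/2)\,(b_m^\top Y_k)^2.$$
This form is positive definite on the span of the $b_m$, which contains $Y_k$. Therefore $|Y_k|^2\le C\big(E(t_k)+E(t_k+s)\big)$. ∎

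The next lemma finds an unstable zero near a sufficiently isolated pole.

**Lemma 3.4.** Let $\lambda,d>0$, let $e$ be a real unit vector, and let $P$ be a real symmetric matrix. Suppose that
$$\Big\|\lambda^{-1}M(\theta)-P+iI-\frac d{\theta_n-\theta}ee^\top\Big\|<\frac13$$
whenever $|\theta-\theta_n|\le2d$ and $\operatorname{Im}\theta\ge\frac d5(1+\|P\|)^{-4}$. Then there is an unstable zero.

**Proof.** Use an orthonormal basis $e,e'$. Set $v=d/(\theta_n-\theta)$ and $M_0=P-iI+vee^\top$. Then $\det M_0=(P_{22}-i)(v-v_0)$ and
$$M_0^{-1}=\frac{e'e'^\top}{P_{22}-i}+\frac{uu^\top}{v-v_0},\qquad v_0=i-P_{11}+\frac{P_{12}^2}{P_{22}-i},\qquad u=e-\frac{P_{12}}{P_{22}-i}e'.$$
We have $\operatorname{Im}v_0=|u|^2\ge1$ and $|v_0|\le(1+\|P\|)^2$. So the disc $|v-v_0|\le\frac12\operatorname{Im}v_0$ corresponds to points of the stated region, and $\|M_0^{-1}\|\le3$ on its boundary. There every matrix on the segment from $M_0$ to $M/\lambda$ is invertible. By the argument principle, $\det M$ has a zero inside. ∎

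For irrational $h$ we must select such a pole from a dense set. Put $\alpha=h/2$, $\kappa=hc_0/(2\pi^2)$ and
$$s_m=\frac{\theta_m}{2\pi}=\alpha\Big(m-\frac12\Big)-\frac\kappa m+O(m^{-2}).\tag{13}$$
Given $N$, let $W_n(r)$ be the sum of $1/|\omega_m|$ over all $m\ne n$ with $-N<m\le N$ and $\langle s_m-s_n\rangle<r$.

**Lemma 3.5.** Let $h$ be irrational. There are arbitrarily large integers $q$ with the following property. Put $\tau=q^{-1/100}$, $r=\sqrt\tau/q$ and $\mathcal W=[-2\tau,-\tau]+\mathbb Z$. Then there are integers $1\le n\le N\le q^{110}$ with $n\asymp q$ and $s_n\in\mathcal W$ such that:

(a) $W_n(r)=O(\tau^{1/4}q^{-1}\ln q)$;

(b) $\sum|\omega_m|^{-1}\langle s_m-s_n\rangle^{-1}=O(\tau^{-1}\ln^2q)$, the sum being over $-N<m\le N$ with $\langle s_m-s_n\rangle\ge r$;

(c) $\Phi(\theta)-\Phi_N(\theta)=O(1)$ for $|\theta-\theta_n|\le r$ and $\operatorname{Im}\theta\ge q^{-4}$.

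**Proof.** We use a standard counting fact. If $p/q$ is a convergent of $\alpha$, then among any $q$ consecutive points $m\alpha$ modulo $1$, an arc of length $\ell$ contains $\ell q+O(1)$.

Our $q$ will be the denominator of a convergent. It suffices to find $\gtrsim\tau q$ indices $n\asymp q$ with $s_n\in\mathcal W$ that satisfy (a), (c) and
$$W_n(\eta/q)=O(q^{-1}\ln q)\quad\text{for a fixed }\eta>0.\tag{14}$$
Indeed, each arc of length $1/q$ contains $O(1)$ of these $s_n$. For fixed $m$, the sum of $\langle s_m-s_n\rangle^{-1}$ over those at distance at least $\eta/q$ is therefore $O(q\ln q)$. Summing with weights $1/|\omega_m|$ and averaging over $n$ bounds this part of (b) for some $n$. The other part is at most $W_n(\eta/q)/r=O(\tau^{-1/2}\ln q)$.

*Case 1: infinitely many convergents satisfy $|\alpha-p/q|<q^{-27}$.* Take such a $q$ and $N=q^9$. For $|m|\le N$, (13) holds with $p/q$ in place of $\alpha$. Fix integers $L\ge L_0\ge8\kappa$, and consider the $(1+o(1))L\tau q$ indices $n\in[Lq,2Lq]$ with $s_n\in\mathcal W$.

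Let $m\ne n$ and $L_0q\le|m|\le N$. If $m\not\equiv n\pmod q$, then $\langle s_m-s_n\rangle\ge1/(2q)$. Otherwise $|m-n|\ge q$ and $\langle s_m-s_n\rangle=\kappa|1/m-1/n|+O(q^{-2})$. In both cases the distance is at least $2\eta/q$ for some $\eta=\eta(L)>0$. In particular, our points $s_n$ are $2\eta/q$-separated.

Only $O(\tau q)$ indices $|m|<L_0q$ have $s_m$ within $\tau$ of $\mathcal W$, with a constant independent of $L$. This follows from the counting fact for $|m|\ge1/\tau$, and the other indices number $o(\tau q)$. Each such $s_m$ is closer than $\eta/q$ to at most one $s_n$. For large fixed $L$, half of our indices thus have $W_n(\eta/q)=0$. This gives (a) and (14).

By (11), for $\operatorname{Im}\theta\ge q^{-4}$,
$$\Phi-\Phi_N=K_1e_1e_1^\top\sum_{k\ge1}\Pi_N(kh)e^{ik\theta}+O(q^8/N).\tag{15}$$
The terms with $k>q^5$ contribute $o(1)$. So do those with $k\le q^5$ and $q\nmid k$, by (9) and $\langle k\alpha\rangle\ge1/(2q)$. For $k=jq\le q^5$, (9) gives
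$$\Pi_N(kh)=(-1)^{jp}\operatorname{sgn}(q\alpha-p)+O(q^{-13}).$$
What remains is a geometric sum with ratio $(-1)^pe^{iq\theta}=e^{-2\pi i\kappa q/n}+o(1)$. This ratio has modulus less than $1$ and stays away from $1$, which proves (c).

*Case 2: otherwise.* Now $\langle k\alpha\rangle\gtrsim k^{-26}$ for all $k\ge1$. Let $q$ be any large convergent denominator and $N=q^{110}$. Then (c) follows from (9) and (15).

The largest convergent denominator $q'\le\sqrt q$ satisfies $\langle q'\alpha\rangle<q^{-1/2}$. Hence $q'\gtrsim q^{1/52}$ and $\tau q'\to\infty$. By the counting fact for $q'$, any interval $J$ of at least $\sqrt q$ integers sends $\asymp\tau|J|$ points $m\alpha$ into any arc of length $\asymp\tau$.

Thus $\asymp\tau q$ indices $n\in[q,2q]$ have $s_n\in\mathcal W$, while only $O(\varepsilon\tau q)$ indices $|m|\le\varepsilon q$ have $s_m$ within $\tau$ of $\mathcal W$. For small fixed $\varepsilon$, at least half of these $s_n$ have no such $s_m$ within $1/q$. Call the resulting set of indices $\mathcal C$.

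If $n\in\mathcal C$ and $\langle s_{n+l}-s_n\rangle<1/q$, then $|n+l|>\varepsilon q$. Consequently $|\omega_{n+l}|\gtrsim q+|l|$, and $l$ belongs to
$$\mathcal L=\{l:0<|l|\le2N,\ \langle l\alpha\rangle\le C/q\}$$
for a fixed $C$. The counting fact gives $\sum_{l\in\mathcal L}(q+|l|)^{-1}=O(q^{-1}\ln q)$. This proves (14) with $\eta=1$.

Fix $l\in\mathcal L$. For $|n+l|>\varepsilon q$,
$$s_{n+l}-s_n=G(n)+O(q^{-2}),\qquad G(s)=l\alpha+\frac\kappa s-\frac\kappa{s+l}.$$
Recall that $\langle l\alpha\rangle>1/(2q)$ for $0<|l|<q$. So if $|l|\le\varepsilon'q$, with $\varepsilon'$ small and fixed, then $\langle G(n)\rangle\ge1/(4q)>2r$.

If $|l|>\varepsilon'q$, consider the at most two intervals where $q\le s\le2q$ and $|s+l|>\varepsilon q$. On each, $|G''|\gtrsim q^{-3}$ and $G$ varies by $O(1/q)$. The set where $\langle G\rangle<2r$ is therefore covered by $O(1)$ intervals of length $O(\sqrt{rq^3})=O(\tau^{1/4}q)$. These contain a fraction $O(\tau^{1/4})$ of $\mathcal C$.

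Summing over $\mathcal L$ shows that the mean of $W_n(r)$ on $\mathcal C$ is $O(\tau^{1/4}q^{-1}\ln q)$. Hence (a) holds on half of $\mathcal C$. ∎

**Lemma 3.6.** If $h$ is irrational, there is an unstable zero.

**Proof.** Take $n,N$ from Lemma 3.5. Put $\rho_m=|b_m|^2/(2|\omega_m|)$. By Lemma 3.1, $\rho_m\asymp|\omega_m|^{-j}$, where $j=1$ if $K_1>0$ and $j=3$ otherwise. Choose
$$\lambda=-\tfrac12\cot(\theta_n/2)\asymp1/\tau,\qquad d=\rho_n/\lambda,\qquad e=b_n/|b_n|.$$
Then $\tau q^{-3}\lesssim d\lesssim\tau/q$. Let $\lambda P$ be $\frac12I$ plus the value at $\theta_n$ of the terms of the last sum in (12) with $\langle s_m-s_n\rangle\ge r$. By (b), $\|P\|=O(\ln^2q)$.

In the region of Lemma 3.4 we have $\operatorname{Im}\theta\gtrsim d/\ln^8q$, so (c) applies. After division by $\lambda$, the errors are as follows.

- The terms frozen in $P$ vary by $O(dr^{-1}\ln^2q)=O(\sqrt\tau\ln^2q)$, by (b).
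- The terms with $m\ne n$ and $\langle s_m-s_n\rangle<r$ contribute $O\big((qW_n(r))^j\ln^8q\big)=O(\tau^{1/4}\ln^9q)$, by (a).
- The tail $\Phi-\Phi_N$ contributes $O(\tau)$.
- Freezing $\cot(\theta/2)$ and replacing the $n$-th term by its principal part costs $O(1/q)$.

All four tend to zero, so Lemma 3.4 applies for large $q$. ∎

**Lemma 3.7.** If $h$ is rational and $h\notin\mathcal P$, there is an unstable zero.

**Proof.** *Step 1: rescaling at a cluster of poles.* The sequence $h\Omega_m$ modulo $2\pi$ is periodic, and its values are symmetric about $0$. If $h\in4\mathbb Z$, its only value is $\theta_*=0$. Otherwise $h\Omega_1\notin\pi\mathbb Z$, and we choose a value $\theta_*\in(-\pi,0)$. Let $\mathcal A$ be the arithmetic progression of all $m$ with $h\Omega_m\equiv\theta_*$. By (4),
$$X_m:=c_0/\delta_m=\Xi_m+O(1/|m|),\qquad\Xi_m=\Omega_m-(-1)^m\gamma,\qquad\gamma=c_1/c_0\in(0,\pi/2).$$

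Substitute $\theta=\theta_*-hc_0/X$, which preserves the upper half-plane. In (12), split off the principal part of each cotangent with $m\in\mathcal A$ and $|m|>m_0$, where $m_0$ is large. For large $|X|$ this gives
$$\Phi=\frac X{2hc_0}\sum_{m\in\mathcal A,\,|m|>m_0}\frac{X_m}{\omega_m}\,\frac{b_mb_m^\top}{X_m-X}+XQ+B(1/X),$$
with symmetric summation. The real symmetric matrix $Q$ comes from the finitely many $m$, if any, with $\theta_m\equiv\theta_*$.

The function $B$ is analytic at $0$, and $B(0)$ is real. Indeed, on each residue class the remaining scalar factors differ from their limit by $O(1/|m|)$, and the symmetric sum of $b_mb_m^\top/\omega_m$ converges. In particular, $\Phi$ extends meromorphically to large $|X|$ and is real symmetric for real $X$.

Put $X=X_n+\xi$, and let $n\to+\infty$ in $\mathcal A$ with fixed parity. The function
$$g(\xi)=\sum_{m\in\mathcal A}\frac1{\Xi_m-\Xi_n-\xi}$$
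does not depend on $n$. It is periodic, has positive imaginary part in the upper half-plane, and has a nonreal limit at $i\infty$. By (5), locally uniformly off its poles,
$$\begin{aligned}\Phi_{11}&=X\Big(\frac{K_1}{hc_0}g(\xi)+Q_{11}+o(1)\Big),\\ \Phi_{12}&=XQ_{12}+O(\ln n),\\ \Phi_{22}&=XQ_{22}+a+o(1),\qquad a\in\mathbb R.\end{aligned}\tag{16}$$
The first two lines use $\sum_{m\ne0}|m|^{-1}(1+|m-n|)^{-1}=O(n^{-1}\ln n)$. In the third, the terms with $n/2\le m\le2n$ total $O(n^{-1}\ln n)$, and dominated convergence applies to the others. If $\theta_*=0$, then $Q=0$, because the contributions of $m$ and $1-m$ cancel.

*Step 2: the case $\theta_*=0$ and $K_1>0$.* Here $hc_0M/X\to\operatorname{diag}(K_1g-i,-i)$, and
$$g=\frac{\sin z}{\cos z+\sin\gamma},\qquad z=\Xi_n+\xi.$$
With $v=e^{iz}$, the equation $K_1g=i$ becomes
$$(1+K_1)v^2+2v\sin\gamma+1-K_1=0.$$
Both roots lie in $|v|<1$, since $|1-K_1|<1+K_1$ and $\sin\gamma<1$. One is nonzero, since $\sin\gamma>0$. Hurwitz's theorem gives an unstable zero.

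*Step 3: all other cases.* Suppose there is no unstable zero, and set
$$F_n(\xi)=\frac{X_n}{2hc_0}b_n^\top M^{-1}b_n=\frac{X_n}{2hc_0}\cdot\frac{b_{n,1}^2M_{22}-2b_{n,1}b_{n,2}M_{12}+b_{n,2}^2M_{11}}{M_{11}M_{22}-M_{12}^2}.$$
By (16), $F_n\to0$ if $K_1=0$ or if $Q_{22}=0\ne Q_{12}$. Otherwise $F_n\to1/(g+a')$ for a real constant $a'$. When $Q_{22}=0$, these limits use the fact that $\operatorname{Im}M_{22}$ stays away from zero, because of the term $\frac i2\cot\frac\theta2$.

The convergence is locally uniform off a discrete periodic subset of $\mathbb R$. By the properties of $g$, there are a constant $C$ and arbitrarily large radii $\varrho$ such that $|F_n|\le C$ on the upper semicircle $|\xi|=\varrho$ for all large $n$.

For large $n$, the diameter corresponds to $\theta\in(-\pi,0)$. There $M$ is a real symmetric matrix minus $i\lambda I$, with $\lambda>0$. So $M^{-1}$ is bounded on the diameter, $F_n$ is analytic on the closed half-disc, and $\operatorname{Im}F_n\ge0$ on the diameter.

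Only the $n$-th term of (12) is singular at $\xi=0$. Let $M^\flat$ be $M$ minus this principal part. Taking $\theta_n$ modulo $2\pi$, the rank-one inversion formula gives
$$\frac1{b_n^\top M^{-1}b_n}=\frac1{b_n^\top(M^\flat)^{-1}b_n}+\frac1{2\omega_n(\theta_n-\theta)}.$$
The first denominator on the right has positive imaginary part at $\theta_n$. Hence $F_n(0)=0$ and $F_n'(0)=-\omega_n/X_n\to-1$.

On the other hand, comparison with the harmonic measure of the semicircle gives
$$\operatorname{Im}F_n(iy)\ge-\frac{4C}\pi\arctan\frac y\varrho,\qquad0<y<\varrho.$$
Thus $F_n'(0)\ge-4C/(\pi\varrho)$, a contradiction for large $\varrho$. ∎

We can now prove the theorems.

**Proof of Theorem 2.1.** By Lemmas 3.3, 3.6 and 3.7, it remains to find an unstable zero when $h\in\mathcal P$ and $K_1>0$. The matrix $M(\pi+iy)$ is real symmetric and tends to $I$ as $y\to\infty$. By (12),
$$M_{11}(\pi+iy)=\frac1{1+e^{-y}}-\sum_{n\ge1}\frac{b_{n,1}^2\sin h\delta_n}{2\omega_n(\cosh y-\cos h\delta_n)}.$$
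Each summand is bounded as $y\downarrow0$. For large $n$ it is positive and increases to $b_{n,1}^2\cot(h\delta_n/2)/(2\omega_n)$, and these limits tend to $2K_1/(hc_0)>0$. So $M_{11}\to-\infty$, and the smallest eigenvalue of $M(\pi+iy)$ vanishes for some $y>0$. ∎

**Proof of Theorem 2.2.** By Theorem 2.1, we may assume $K_1=0$ and $h\in\mathcal P$. We treat $b_n=\sqrt{K_2}\phi_n(1)$ and $Y_k$ as scalars. Since $(b_n)\in\ell^2$, the coordinates
$$v_n^k=\dot a_n(t_k),\qquad z_n^k=\omega_na_n(t_k)+b_nY_k/\omega_n$$
define an isomorphism of the energy space onto $\ell^2\times\ell^2$. With $\Delta_k=Y_{k+1}-Y_k$, the one-step map $T$ is
$$\begin{aligned}v_n^{k+1}&=v_n^k\cos\theta_n-z_n^k\sin\theta_n,\\ z_n^{k+1}&=\tilde z_n^k+b_n\Delta_k/\omega_n,\qquad\tilde z_n^k=z_n^k\cos\theta_n+v_n^k\sin\theta_n.\end{aligned}$$
In particular,
$$z_n^{k+1}\sin\theta_n=v_n^{k+1}\cos\theta_n-v_n^{k+2},\qquad\tilde z_n^k\sin\theta_n=v_n^k-v_n^{k+1}\cos\theta_n.\tag{17}$$

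Define
$$\mathcal H_k=\sum_{n\ge1}\omega_n\sin\theta_n\big(|v_n^k|^2+|z_n^k|^2\big),\qquad V_k=\mathcal H_k-\tfrac12|\Delta_k|^2.$$
By Lemma 3.2, $|V_k|\le CE(t_k)$. Adding the identities (17) gives
$$\mathcal H_{k+1}-\mathcal H_k=\Delta_k\sum b_n(z_n^{k+1}+\tilde z_n^k)\sin\theta_n=-\Delta_k(\Delta_k+\Delta_{k+1}).$$
Therefore
$$V_{k+1}-V_k=-\tfrac12|\Delta_k+\Delta_{k+1}|^2.\tag{18}$$

If $h\notin\{2,6,22\}$, we argue as in Chetaev's instability theorem. Some $\sin\theta_n$ is negative, and a nonzero state $(v,z)$ supported at this $n$ has $V_0<0$. By (18), $E(t_k)\ge|V_0|/C$ for all $k$.

Let $h\in\{2,6,22\}$. Then $\mathcal H_k\asymp E(t_k)$. With respect to $\mathcal H_0$, the functional
$$\Delta_0=\sum b_n\big[(\cos\theta_n-1)v_n^0-z_n^0\sin\theta_n\big]$$
has squared norm
$$\sum\frac{b_n^2(2-2\cos\theta_n)}{\omega_n\sin\theta_n}=\frac{2K_2}{K^*(h)}\in(0,\infty).$$
So $V_0\ge(1-K_2/K^*(h))\mathcal H_0$, with equality at some state with $\Delta_0\ne0$.

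If $K_2\ge K^*(h)$, this state has $V_0\le0$. Were its energy to tend to zero, (18) would force $V_k\equiv0$ and $|\Delta_k|\equiv|\Delta_0|>0$, a contradiction.

If $K_2<K^*(h)$, then $V_0^{1/2}$ is an equivalent Hilbert norm in which $T$ is a contraction. Since $\theta_n\to\pi$ modulo $2\pi$, the operator $T+I$ is compact, so the spectrum of $T$ is countable. Suppose that $T$ has a complex eigenvector with eigenvalue $\lambda$ of modulus one. By (18), $(1+\lambda)\Delta_0=0$.

If $\lambda=-1$, subtracting the identities (17) gives $v_n^0=Y_0b_n\tan(\theta_n/2)/\omega_n$. Then $Y_0=Y_0K_2/K^*(h)$, so $Y_0=0$. Thus $\Delta_0=0$ in every case, and the eigenvector is an eigenvector of the uncoupled rotations. By Lemma 3.2, their eigenvalues $e^{\pm i\theta_n}$ are distinct and different from $1$. The eigenvector is therefore supported at one $n$, and $\Delta_0=(\lambda-1)b_nv_n^0\ne0$, a contradiction.

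As $T$ is a Hilbert space contraction, $T^*$ has no unimodular eigenvalue either. Arendt and Batty (1988) proved that the powers of a power-bounded operator tend strongly to zero if its spectrum on the unit circle is countable and its adjoint has no unimodular eigenvalue. Hence $E(t_k)\to0$. Finally, $E(t)\le CE(t_k)$ on $[t_k,t_{k+1}]$. ∎

**Proof of Theorem 2.3.** Write $S=K_1\Pi e_1e_1^\top+S_c$. The derivative of the $n$-th term of $S_c$ has the form
$$A_n\cos\Omega_nt+tB_n\sin\Omega_nt+O(t^2/n^2),\qquad A_n,B_n=O(1/n).$$
By Parseval's identity, $S_c$ is locally in $H^1$ and $\|S_c'\|_{L^2(t,t+4)}=O(1+t^2)$.

Fix $\vartheta\in(0,\pi)$. Choose $\vartheta_h\in\pi h\mathbb Z$ tending to $\vartheta$, and put $\theta=\vartheta_h+h\xi$ with $\operatorname{Im}\xi>0$. We have
$$(1-e^{i\theta})\Phi(\theta)=\sum_{k\ge1}\big(S(kh)-S(kh-h)\big)e^{ik\theta}.$$
The contribution of $S_c$ is $\int_0^\infty S_c'(t)e^{i\theta\lceil t/h\rceil}dt$. The exponential is bounded by $e^{-t\operatorname{Im}\xi}$, and its integral over any interval is $O(h)$. So this contribution tends to zero, locally uniformly in $\xi$.

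The function $\Pi$ jumps by $2(-1)^j$ at $t=2j$. Let $\beta_j$ be the limit, along the given sequence, of $e^{i\vartheta(\lceil2j/h\rceil-2j/h)}$, this number being replaced by $\frac12(1+e^{i\vartheta})$ when $2j/h\in\mathbb Z$. With $v=-e^{2i\xi}$, we obtain, locally uniformly,
$$\det\big((1-e^{i\theta})M(\theta)\big)\to D_\vartheta(v):=1+K_1\Big(e^{i\vartheta}+2\sum_{j\ge1}\beta_jv^j\Big).$$
By Hurwitz's theorem and Lemma 3.3,
$$\liminf\sigma(h)\ge-\ln|v|\quad\text{if }D_\vartheta(v)=0\text{ and }0<|v|<1.\tag{19}$$
This holds along any sequence $h\to0$ for which the limits $\beta_j$ exist.

Now let $2/h\to a$ modulo $1$, with $a$ irrational. Then $\beta_j=1+i\vartheta f_j+O(\vartheta^2)$, where $f_j$ is the fractional part of $-ja$. Put $v=e^{2\pi ia}(1-\vartheta z)$ with $\operatorname{Re}z>0$, and let $\vartheta\downarrow0$. Weyl's equidistribution theorem and Abel summation give
$$\vartheta\sum_{j\ge1}f_jv^j\to\frac1z\int_0^1se^{-2\pi is}\,ds=\frac i{2\pi z}.$$
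Consequently, locally uniformly in $z$,
$$D_\vartheta(v)\to1+iK_1\cot\pi a-\frac{K_1}{\pi z}.$$
The limit vanishes at $z=K_1/\big(\pi(1+iK_1\cot\pi a)\big)$, whose real part is positive. For a small fixed $\vartheta$, the function $D_\vartheta$ therefore has a zero with $0<|v|<1$, and (19) applies. ∎

## 4. Numerical examples

We take the gains $K_1=0.2$ and $K_2=0.1$ of Wang et al. (2026). The values below come from the preceding formulas; no time-domain simulation is used.

Let $h=4/(2m+1)$ with $m\to\infty$. Then $\beta_j=e^{i\vartheta/2}$ for odd $j$ and $\beta_j=\frac12(1+e^{i\vartheta})$ for even $j$, so
$$D_\vartheta(v)=1+K_1\frac{(v+e^{i\vartheta/2})^2}{1-v^2}.$$
For $\vartheta=2\pi/3$ there is a zero of modulus $0.9328\ldots$, and (19) gives $\liminf\sigma(h)>0.069$. This rate corresponds to a doubling of the energy about every ten time units, at arbitrarily short sampling periods.

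Now switch off the moment. Evaluation at $x=1$ is represented in $H_1$ by $\sinh x/\cosh1$, so $\sum\phi_n(1)^2=\tanh1$. Hence
$$\frac1{K^*(h)}\le\tanh1\cdot\sup_{n\ge1}\frac{\cot(h\delta_n/2)}{\omega_n}.$$
Reducing the angles modulo $\pi$ and using $\cot s\le1/s$ with Lemma 3.1 gives
$$K^*(2)>0.24,\qquad K^*(6)>0.72,\qquad K^*(22)>2.3.$$
The force feedback with $K_2=0.1$ thus stabilizes the beam at all three periods, and at no other.

## 5. Conclusion

We have determined all periods and nonnegative gains for which the sampled law (3) stabilizes the beam (1)–(2). When the moment gain is positive, as in the event-triggered design, every constant period produces exponential growth. The force alone stabilizes exactly at the periods $2$, $6$ and $22$, for positive gains below $K^*(h)$. Nonuniform prescribed sampling schedules and beams with internal damping are not covered here.

## References

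Arendt, W. and Batty, C.J.K. (1988). Tauberian theorems and stability of one-parameter semigroups. *Trans. Amer. Math. Soc.*, 306, 837–852.

Baloul, N., Baudouin, L., Ervedoza, S., Liard, T., and Lissy, P. (2026). Observer-based event-triggered control of infinite-dimensional linear systems. arXiv:2610.37069.

Baudouin, L. and Ervedoza, S. (2025). Event triggered control and exponential stability for infinite dimensional linear systems. arXiv:2508.06144.

Baudouin, L., Marx, S., Tarbouriech, S., and Valein, J. (2023). Event-triggered boundary damping of a linear wave equation. arXiv:2303.00381.

Datko, R., Lagnese, J., and Polis, M.P. (1986). An example on the effect of time delays in boundary feedback stabilization of wave equations. *SIAM J. Control Optim.*, 24, 152–156.

Han, S.M., Benaroya, H., and Wei, T. (1999). Dynamics of transversely vibrating beams using four engineering theories. *J. Sound Vib.*, 225, 935–988.

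Logemann, H. (2013). Stabilization of well-posed infinite-dimensional systems by dynamic sampled-data feedback. *SIAM J. Control Optim.*, 51, 1203–1231.

Logemann, H., Rebarber, R., and Townley, S. (2003). Stability of infinite-dimensional sampled-data systems. *Trans. Amer. Math. Soc.*, 355, 3301–3328.

Rao, B. (1996). A compact perturbation method for the boundary stabilization of the Rayleigh beam equation. *Appl. Math. Optim.*, 33, 253–264.

Rebarber, R. and Townley, S. (2002). Nonrobustness of closed-loop stability for infinite-dimensional systems under sample and hold. *IEEE Trans. Automat. Control*, 47, 1381–1385.

Wakaiki, M. (2023). Robustness of polynomial stability with respect to sampling. *ESAIM Control Optim. Calc. Var.*, 29, 45.

Wang, J.M., Guo, B.Z., and Krstic, M. (2011). Wave equation stabilization by delays equal to even multiples of the wave propagation time. *SIAM J. Control Optim.*, 49, 517–554.

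Wang, S., Cheng, Y., Wu, Y., Wu, Y., and Kang, W. (2026). Boundary stabilization for the Rayleigh beam system under event-triggered controls. arXiv:2605.18520.
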